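\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Def}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Iterated Relaxed Projection and the Boundary of Efficient Variable Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The high-dimensional ordinary least-squares projection (HOLP) was designed to screen variables without assuming that the important ones are marginally correlated with the response. For signals of size $n^{-\kappa}$, sparsity $n^\nu$ and condition number $n^\tau$, its main theorem asserts screening consistency when $\log p=o(n^{1-2\kappa-5\tau}/\log n)$. We observe that this theorem fails for HOLP. We prove its conclusion, under weaker assumptions, for another tuning-free polynomial-time screener. With sub-Gaussian errors the dimension may satisfy $\log p\le cn^\xi$, where
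\[
\xi=\max\{1-2\kappa-2\tau,\ 1-\tau-2\max(\kappa,\nu)\}.
\]
We then prove a matching lower bound under the same weaker assumptions. It holds for all $\tau\le1-\log2$, which includes every $\tau$ allowed by the original theorem. If $\xi<0$, then either no screener works, or screening requires superpolynomially many statistical queries. The boundary of efficient screening thus jumps from $2\kappa+\tau=1$ to $2\kappa+2\tau=1$ as the sparsity crosses the line $2\nu+\tau=1$.
\end{abstract}

\section{Introduction}
Regression data with many more predictors $p$ than observations $n$ are now routine. When only $s$ predictors matter, a common first step is to discard most of the others. Such a step has to be computable, and it has to retain every important variable.

The sure independence screening (SIS) of Fan and Lv (2008) ranks predictors by marginal correlation, so it misses variables that act only jointly. To remove this defect, Wang and Leng (2016) proposed HOLP, which ranks the entries of $X^T(XX^T)^{-1}Y$. Suppose that the nonzero coefficients are at least of order $n^{-\kappa}$, that $s=O(n^\nu)$, and that the correlation matrix has condition number $O(n^\tau)$. Their Theorem 2 asserts that HOLP separates the important variables from the rest if $2\kappa+5\tau+\nu<1$ and $\log p=o(n^{1-2\kappa-5\tau}/\log n)$, subject to a tail condition on the errors. Wang, Leng and Dunson (2015) and Wang et al.\ (2025) build on this analysis.

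Stronger guarantees are available from the variable selection literature. Multi-stage and nonconvex penalties need no irrepresentable condition (Zhang, 2013; Loh and Wainwright, 2017; Fan et al., 2018), but in the worst case their analyses ask for signals of size $n^\tau\sqrt{\log p/n}$. Thresholding the debiased Lasso (Javanmard and Montanari, 2014; van de Geer, 2014) reduces this to $n^{\tau/2}\sqrt{\log p/n}$ plus a bias bound of order $n^{3\tau/2}s\log p/n$. Best subset selection is statistically optimal (Wainwright, 2009; Gao and Aragam, 2025), but it is an exhaustive search. The table translates these bounds into the power of $n$ that $\log p$ may reach with sub-Gaussian errors.
\begin{center}
\begin{tabular}{l|l}
\hline
HOLP, as asserted & $1-2\kappa-5\tau$\\
Multi-stage penalties & $1-2\kappa-2\tau$\\
Thresholded debiased Lasso & $\min\{1-2\kappa-\tau,\ 1-\kappa-\nu-3\tau/2\}$\\
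This paper & $\xi=\max\{1-2\kappa-2\tau,\ 1-\tau-2\max(\kappa,\nu)\}$\\
Best subset selection & $1-2\kappa-\tau$\\
\hline
\end{tabular}
\end{center}

Existing hardness results do not say how close an efficient method can come to the last row. Those of Zhang, Wainwright and Jordan (2014), Gao and Aragam (2025) and Lin, Mirrokni and Woodruff (2026) concern worst-case fixed designs. For Gaussian designs, Kelner et al.\ (2024) and Buhai, Ding and Tiegel (2024) hide a sparse direction of small variance, called a negative spike, in an identity covariance matrix. It stays hidden only while $n\ll s^2$, that is, for $\nu>1/2$.

This paper locates the boundary. We first show by example that HOLP does not satisfy its main theorem. We then prove the conclusion of that theorem, with the exponent $\xi$, for a screener that we call iterated relaxed projection (IRP). Neither spherical symmetry nor a bound on the largest eigenvalue is needed. The exponent exceeds all three earlier polynomial-time entries of the table when $|\kappa-\nu|<\tau/2$, and equals that of best subset selection when $\nu\le\kappa$. IRP is assembled from known devices, which are credited in Section 2. The main new argument is the lower bound. It shows that a negative spike can be hidden from statistical query algorithms as soon as $2\nu+\tau>1$, provided $\tau\le1-\log2$. This is exactly where the second term of $\xi$ ceases to be useful.

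Section 2 gives the example and the method. Section 3 states the upper and lower bounds, and Section 4 lists what remains open. The proofs are in the Supplementary Materials.

\section{Iterated Relaxed Projection}
\subsection{Why HOLP has to be modified}
We observe $n$ independent copies of $(x,y)$, where $y=x^T\beta+\varepsilon$ and $x$ has mean zero and covariance matrix $\Sigma$. In matrix form $Y=X\beta+\epsilon$, and $X_j$ is the $j$th column of $X$. Let $S=\{j:\beta_j\ne0\}$ and $s=|S|\ge1$, and write $\mathcal M_S$ for the true model. Given an estimate $\hat\beta$, the submodel $\mathcal M_d$ consists of the $d$ predictors with the largest $|\hat\beta_j|$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\log$ is the natural logarithm.

If $\Sigma$ is a well-conditioned correlation matrix and $p\gg n$, then $XX^T$ is close to $pI_n$. HOLP is then close to a multiple of SIS and misses the same variables.

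\begin{Prop}\label{p:holp}
Let $p=n^3$ and $x\sim N(0,\Sigma)$, where $\Sigma$ equals $I_p$ except that $\Sigma_{12}=\Sigma_{21}=1/2$. Let $y=2x_1-x_2+\varepsilon$ with independent $\varepsilon\sim N(0,1)$. Then HOLP has $P(\mathcal M_S\subset\mathcal M_n)\to0$.
\end{Prop}

This model satisfies Assumptions A1--A3 of Wang and Leng (2016) with $\kappa=\nu=\tau=0$, so it contradicts their Theorem 2. The proof of their Lemma 5 bounds the off-diagonal entries of $X^T(XX^T)^{-1}X$ by $o(n/p)$, whereas here the $(1,2)$ entry is $\{1/2+o_P(1)\}n/p$. To keep their assumptions, we must change the estimator.

\subsection{A new screening method}
We keep the aim behind HOLP, which is a matrix $A$ with $AX$ close to the identity, but impose it as a constraint. Assume for simplicity that $n$ is even, and split the sample into halves $(X^{(1)},Y^{(1)})$ and $(X^{(2)},Y^{(2)})$. Put $T=\lceil2\log_2n\rceil$. Let $H_\ell$ keep the $\ell$ entries of a vector that are largest in absolute value, and set the others to zero.

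\begin{enumerate}
\item[Step 1.] For each $\ell\in\{1,2,4,\dots\}$ with $\ell\le n/T^3$, let $A$ have the rows $a_j^T$, where
\begin{equation}\label{e:a}
a_j=\argmin\big\{\|a\|:\ \|X^{(1)T}a-e_j\|_\infty\le1/(6\ell)\big\}.
\end{equation}
Skip $\ell$ if one of these programs is infeasible. Starting from $\beta^{(0)}=0$, iterate
\begin{equation}\label{e:it}
\beta^{(t+1)}=H_\ell\big\{\beta^{(t)}+A(Y^{(1)}-X^{(1)}\beta^{(t)})\big\},
\end{equation}
and record the support of $\beta^{(T)}$.
\item[Step 2.] For each pair $\lambda,\theta\in\{2^{-1},\dots,2^{-T}\}$, start from $U_0=\emptyset$ and iterate
\begin{equation}\label{e:ms}
\tilde\beta\in\argmin_v\Big\{\frac{\|Y^{(1)}-X^{(1)}v\|^2}{2n}+\lambda\sum_{j\notin U_t}|v_j|\Big\},\qquad U_{t+1}=\{j:|\tilde\beta_j|>\theta\}.
\end{equation}
Record $U_T$ if $|U_T|\le n/T^3$.
\item[Step 3.] Let $U$ be the union of the recorded sets, so that $|U|\le2n/T$. The IRP estimate $\hat\beta$ is the least-squares fit of $Y^{(2)}$ on the columns of $X^{(2)}$ in $U$, with zeros outside $U$.
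\end{enumerate}

With tolerance zero and $X^{(1)}$ of full column rank, \eqref{e:a} would give ordinary least squares. The relaxed matrix is the contrast matrix of Juditsky and Nemirovski (2011) and, with another tolerance, the debiasing matrix of Javanmard and Montanari (2014). Juditsky and Nemirovski also obtain fixed-design sup-norm bounds from it, and \eqref{e:it} is a variant of their matching pursuit. Step 2 is the multi-stage method of Zhang (2013), and Step 3 follows Wasserman and Roeder (2009).

Like HOLP, IRP requires no knowledge of $\kappa,\nu,\tau$ or the noise level. It solves $O(p\log n+\log^3n)$ convex quadratic programs. It therefore runs in polynomial time, although it is more expensive than HOLP.

\section{Asymptotic Properties}
\subsection{Conditions and assumptions}
Let $z_i^T$ be the $i$th row of $Z=X\Sigma^{-1/2}$. The letters $c$ and $C$, with or without subscripts, denote positive constants that do not depend on $n$ or $p$. We assume $p\ge n$ and the following.
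\begin{enumerate}
\item[B1.] We can write $z_i=r_i\tilde z_i$, where the $\tilde z_i$ are independent isotropic vectors with sub-Gaussian norm at most $c_1$. The scalars $(r_i)$ are independent of $(\tilde z_i)$, and $c_1^{-1}\le r_i^2\le c_1$ for all $i$ with probability at least $1-e^{-C_1n}$.
\item[B2.] The error is independent of $x$, with mean zero and variance $\sigma^2$. There is a function $q$ such that independent copies $\epsilon_i$ satisfy $P(|\sum_ia_i\epsilon_i|>\sigma t)\le e^{1-q(t)}$ for every unit vector $a$ and every $t>0$.
\item[B3.] For some $\kappa,\nu,\tau\ge0$,
\[
\min_{j\in S}|\beta_j|\ge c_2n^{-\kappa},\quad s\le c_3n^\nu,\quad\lambda_{\min}(\Sigma)\ge c_4^{-1}n^{-\tau},\quad\max_j\Sigma_{jj}\le1,\quad var(y)\le c_5.
\]
\end{enumerate}
We take $q$ to be nondecreasing, since it can be replaced by its running supremum.

Assumptions A1--A3 of Wang and Leng (2016) imply B1--B3. Under their A1, $z_i$ is spherical and the eigenvalues of $ZZ^T/p$ lie in $[c_1^{-1},c_1]$ with probability at least $1-e^{-C_1n}$. Take $r_i=\|z_i\|/\sqrt p$. Then $\tilde z_i$ is uniform on the sphere of radius $\sqrt p$ and $r_i^2$ is a diagonal entry of $ZZ^T/p$, which gives B1 after enlarging $c_1$. Their A2 is B2. Their A3 gives B3 because a correlation matrix has $\lambda_{\min}\ge1/\mathrm{cond}(\Sigma)$.

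The new assumptions also cover non-spherical sub-Gaussian designs. They cover compound symmetry with $\tau=0$, although its condition number is of order $p$.

\subsection{Main theorems}
\begin{theorem}[Screening consistency]\label{t:up}
Assume B1--B3. There is a constant $c>0$ with the following property. Suppose that either
\begin{enumerate}
\item[(i)] $2\kappa+\tau<1$, $\ \log p\le cn^{1-2\nu-\tau}$ and $t_n=cn^{1/2-\kappa-\tau/2}$, or
\item[(ii)] $\log p\le cn^{1-2\kappa-2\tau}$ and $t_n=cn^{1/2-\kappa-\tau}$,
\end{enumerate}
and that $\log p\le q(t_n)/2$. Then, with $\gamma_n=c_2n^{-\kappa}/2$, the IRP estimate satisfies
\[
P\Big(\min_{j\in S}|\hat\beta_j|>\gamma_n>\max_{j\notin S}|\hat\beta_j|\Big)=1-O\big\{e^{-cn}+e^{-q(t_n)/2}\big\}.
\]
On this event $\mathcal M_S\subset\mathcal M_d$ for every $d\ge s$.
\end{theorem}

Case (ii) alone contains the range of dimensions asserted for HOLP, for every tail function $q$. Case (i) gives the improvement over the other methods in the table.

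\begin{corollary}[Range of dimensions]\label{c:up}
Assume B1--B3 and $\xi>0$. If $\varepsilon/\sigma$ is sub-Gaussian and $\log p\le cn^\xi$ for a small enough $c$, the event in Theorem \ref{t:up} has probability $1-O(e^{-cn^\xi})$. If instead $x$ is Gaussian and $\log p=o(n^\xi)$, its probability tends to one with no tail condition on the errors beyond their variance.
\end{corollary}

For example, at $\kappa=\nu=\tau=0.1$ the first four exponents in the table are $0.3$, $0.6$, $0.65$ and $0.7$. At $\kappa=\nu=0.4$ and $\tau=0.18$, the first three are negative while $\xi$ is positive.

For the lower bounds we ask less of a screener. It may return any submodel $\mathcal M$ with at most $n$ variables, and it succeeds if $\mathcal M_S\subset\mathcal M$. The statistical limit is a list version of a known bound; see Gao and Aragam (2025).

\begin{Prop}\label{p:info}
For $p>n$ and any screener, there is a Gaussian model with $s=1$, satisfying B3 with $c_2=c_3=c_4=1$ and $c_5=2$, in which
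\[
P(\mathcal M_S\subset\mathcal M)\le\frac{n^{1-2\kappa-\tau}+\log2}{\log(p/n)}.
\]
\end{Prop}

Thus, when $\nu\le\kappa$, no method can improve the range in Corollary \ref{c:up} by more than a constant factor. For larger $\nu$ the obstacle is computational. We study it in the statistical query model of Feldman et al.\ (2017), in which an algorithm sees the distribution through averages that are as accurate as those of $N$ observations.

\begin{Def}
A query is a function $\phi(x,y)$ with values in $[0,1]$. If its mean is $\mu$, the oracle $\mathrm{VSTAT}(N)$ may return any number within $\max\{1/N,\sqrt{\mu(1-\mu)/N}\}$ of $\mu$. Queries may be chosen adaptively and at random.
\end{Def}

\begin{theorem}[Computational limit]\label{t:low}
Let $\kappa\ge0$, $\nu,\tau>0$, $\log p\ge(\log n)^6$ and
\[
0<a<\min\{2\kappa+2\tau,\ 2\nu+\tau,\ 2\nu/\log2\}.
\]
There is a constant $c>0$ with the following property. For any screener that makes at most $p^{\,c\log n/\log\log n}$ queries to $\mathrm{VSTAT}(n^a)$, there are a Gaussian linear model with
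\[
|\beta_j|=n^{-\kappa}\ (j\in S),\quad s\le n^\nu,\quad\lambda_{\min}(\Sigma)\ge n^{-\tau},\quad\max_j\Sigma_{jj}\le1,\quad var(y)=1,
\]
and a valid oracle for it, such that $P(\mathcal M_S\cap\mathcal M\ne\emptyset)=o(1)$.
\end{theorem}

\begin{corollary}[The boundary]\label{c:bd}
Let $\nu>0$, $\tau\le1-\log2$ and $(\log n)^6\le\log p\le n^{o(1)}$. Consider the Gaussian models satisfying B3 with $c_2=c_3=c_4=1$ and $c_5=2$. If $\xi>0$, IRP is screening consistent uniformly over this class. If $\xi<0$, then either no screener succeeds uniformly with probability tending to one, or none that makes polynomially many queries to $\mathrm{VSTAT}(n)$ does so.
\end{corollary}

The theorem of Wang and Leng requires $\tau<1/5$, and $1-\log2\approx0.307$, so all their values of $\tau$ are covered. If $2\nu+\tau<1$, polynomial time reaches the statistical boundary $2\kappa+\tau=1$. If $2\nu+\tau>1$, efficient statistical query algorithms cannot pass $2\kappa+2\tau=1$. The required signal is then larger by the factor $n^{\tau/2}$, with no intermediate regime.

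Theorem \ref{t:low} also bears on positive values of $\xi$. By Bernstein's inequality, $n$ observations answer polynomially many fixed queries with the accuracy of $\mathrm{VSTAT}(cn/\log p)$. Suppose $\tau>0$, $\nu>\kappa$ and $2\nu\ge(1-\xi)\log2$. Taking $a=1-\xi'$ shows that this oracle is insufficient when $\log p=n^{\xi'}$ and $0<\xi<\xi'<1$.

\section{Conclusion}
Screening without a marginal correlation condition is possible under the assumptions proposed for HOLP, though not by HOLP itself. IRP achieves it under weaker assumptions whenever $\xi>0$, and Corollary \ref{c:bd} gives a matching lower bound.

The optimality statement has three limits. First, Theorem \ref{t:low} concerns statistical query algorithms, so for general polynomial-time algorithms it is evidence rather than proof. Second, its designs satisfy B3, but their largest eigenvalue is not controlled and their variances are not exactly one. A bound on the condition number might allow more. Third, for $\tau>1-\log2$ the strip $(1-\tau)/2<\nu\le(\log2)/2$ is unresolved when $2\kappa+\tau<1<2\kappa+2\tau$. We have not studied the finite-sample performance of IRP.

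\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}.

Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning. \emph{Ann. Statist.} 46.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Statist. Soc.} B 70.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Glynn, D. G. (2010). The permanent of a square matrix. \emph{European J. Combin.} 31.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

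Juditsky, A. and Nemirovski, A. (2011). Accuracy guarantees for $\ell_1$-recovery. \emph{IEEE Trans. Inform. Theory} 57.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Geometric Aspects of Functional Analysis}, Springer.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.

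van de Geer, S. (2014). Worst possible sub-directions in high-dimensional models. arXiv:1403.7023.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55.

Wang, R., Nguyen, A., Dutta, S. and Roy, V. (2025). Ridge partial correlation screening for ultrahigh-dimensional data. arXiv:2504.19393.

Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. \emph{J. R. Statist. Soc.} B 78, 589--611. arXiv:1506.01782.

Wang, X., Leng, C. and Dunson, D. B. (2015). On the consistency theory of high dimensional variable screening. \emph{NIPS}.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. \emph{Ann. Statist.} 37.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.
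\par}

\newpage
\begin{center}{\LARGE Supplementary Materials}\end{center}

\section*{A: Additional results}
\begin{proof}[\textbf{Proof of Proposition \ref{p:holp}}]
Since $cov(x_2,y)=0$, the columns $X_2,\dots,X_p$ are independent $N(0,I_n)$ vectors, independent of $Y$. Hence $g_j=X_j^TY/\|Y\|$, $j\ge2$, are independent $N(0,1)$ variables.

The singular values of $(X_2,\dots,X_p)$ are $\sqrt p+O_P(\sqrt n)$, and $\max_j\|X_j\|=O_P(\sqrt n)$. As $p=n^3$, it follows that $\|p(XX^T)^{-1}-I_n\|=O_P(1/n)$. The HOLP estimate therefore satisfies
\[
\max_{j\ge2}\big|p\hat\beta_j/\|Y\|-g_j\big|=O_P(n^{-1/2}).
\]
The $n$th largest of $|g_3|,\dots,|g_p|$ tends to infinity in probability, while $g_2=O_P(1)$. Thus $P(x_2\in\mathcal M_n)\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:info}}]
Take $\Sigma=n^{-\tau}I_p+(1-n^{-\tau})\mathbf 1\mathbf 1^T$, $\sigma=1$ and $\beta=n^{-\kappa}e_J$, with $J$ uniform on $\{1,\dots,p\}$. The Kullback--Leibler divergence between the laws of the sample under two different values of $J$ is $n^{1-2\kappa-\tau}$. This bounds the mutual information $I$ between $J$ and the sample. Fano's inequality for lists of size $n$ gives $P(x_J\in\mathcal M)\le(I+\log2)/\log(p/n)$.
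\end{proof}

\section*{B: A brief review of the tools}
\emph{Matrix deviation inequality} (Liaw et al., 2017). Let $W$ have $m$ independent isotropic rows with sub-Gaussian norm at most $K$. Let $\mathcal T$ be a subset of the unit ball and let $g$ be standard Gaussian. With probability at least $1-2e^{-t^2}$,
\begin{equation}\label{e:dev}
\sup_{w\in\mathcal T}\big|\|Ww\|-\sqrt m\|w\|\big|\le CK^2\Big(E\sup_{w\in\mathcal T}|g^Tw|+t\Big).
\end{equation}

\emph{Wick's formula.} Let $g,g'\in\mathbb C^k$ be linear images of one standard complex Gaussian vector. Then $E\prod_ig_i\prod_j\bar g'_j=\per(Eg_i\bar g_j')_{i,j}$, where $\per$ denotes the permanent.

\emph{Gaussian likelihood ratios.} Let $f,f'$ be the densities of $N(0,I+M)$ and $N(0,I+M')$ with respect to $N(0,I)$, where $\|M\|,\|M'\|<1$. Direct integration under $N(0,I)$ gives
\begin{equation}\label{e:det}
E(ff')=\det(I-MM')^{-1/2}.
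\end{equation}

\section*{C: Proofs of the main theory}
\subsection*{Properties of the screener}
In this subsection and the next, $(X,Y,\epsilon)$ refers to one half of the sample. Put $L=c_4n^\tau\ge1$ and $b=\min(c_2,1)n^{-\kappa}$. Since $\|\beta\|^2\le L\beta^T\Sigma\beta\le c_5L$,
\begin{equation}\label{e:s}
s\le c_5L/b^2,\qquad\|\beta\|_1\le c_5L/b.
\end{equation}
The first lemma is a restricted eigenvalue bound of the type proved by Raskutti, Wainwright and Yu (2010). The other two are deterministic.

\begin{lemma}\label{l:des}
There are $C_0\ge1$ and $c_0>0$ such that, if $\log p\le c_0n$ and $U$ is a fixed set with $|U|\le c_0n$, then with probability $1-O(e^{-c_0n})$ we have $\max_j\|X_j\|\le C_0\sqrt n$ and
\begin{align}
\|v\|&\le C_0\sqrt{L/n}\,\big(\|Xv\|+\sqrt{\log p}\,\|v\|_1\big)&&\text{for all }v,\label{e:re}\\
\|v\|&\le C_0\sqrt{L/n}\,\|Xv\|&&\text{for all }v\text{ supported on }U.\label{e:U}
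\end{align}
\end{lemma}

\begin{lemma}\label{l:it}
Suppose that \eqref{e:re} holds, $s\le\ell$ and $6C_0\ell\sqrt{L\log p/n}\le1$. Then the programs \eqref{e:a} are feasible and $\|a_j\|\le C_0\sqrt{L/n}$. If also $2^{1-T}\|\beta\|_1+2\|A\epsilon\|_\infty<b/2$, then the support of $\beta^{(T)}$ contains $S$.
\end{lemma}

\begin{lemma}\label{l:ms}
Let $\beta^\circ$ be the least-squares fit on $S$. Suppose that \eqref{e:re} holds, $8C_0\sqrt{Ls\log p/n}\le1$, $\theta\ge16C_0^2L\lambda$, $\min_{j\in S}|\beta_j^\circ|\ge2\theta$ and $\|X^T(Y-X\beta^\circ)\|_\infty\le n\lambda/2$. Then the sets in \eqref{e:ms} satisfy $|U_t\triangle S|\le4^{-t}s$.
\end{lemma}

\subsection*{Proofs of Lemmas \ref{l:des}--\ref{l:ms}}
\begin{proof}[\textbf{Proof of Lemma \ref{l:des}}]
Let $W$ have the rows $\tilde z_i^T$. On the event in B1, $\|Xv\|$ and $\|W\Sigma^{1/2}v\|$ agree up to a factor $\sqrt{c_1}$. Let $c$ be small and put $R_0=c\sqrt{n/\log p}$. Apply \eqref{e:dev} with $t=c\sqrt n$ to the three sets
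\[
\{\Sigma^{1/2}e_j:j\le p\},\qquad\{\Sigma^{1/2}v:v^T\Sigma v=1,\ \|v\|_1\le R_0\},\qquad\{\Sigma^{1/2}v:v^T\Sigma v=1,\ v_{U^c}=0\}.
\]
Since $\Sigma_{jj}\le1$, the expected suprema are at most $\sqrt{2\log2p}$, $R_0\sqrt{2\log2p}$ and $\sqrt{|U|}$. For small $c$ and $c_0$, all three deviations are at most $\frac12\sqrt{n/2}$.

Together with $\|v\|\le\sqrt L\|\Sigma^{1/2}v\|$, this gives the column bound, \eqref{e:U}, and \eqref{e:re} for vectors with $\|v\|_1\le R_0\|\Sigma^{1/2}v\|$. Every other vector has $\|v\|\le\sqrt L\|v\|_1/R_0$, which also gives \eqref{e:re}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:it}}]
The set $\{X^Ta+w:\|a\|\le C_0\sqrt{L/n},\ \|w\|_\infty\le1/(6\ell)\}$ is compact and convex. Its support function at $v$ is $C_0\sqrt{L/n}\|Xv\|+\|v\|_1/(6\ell)$, which is at least $\|v\|$ by \eqref{e:re}. The set therefore contains the unit ball, and in particular every $e_j$. This proves the first claim.

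Let $u^{(t)}$ be the argument of $H_\ell$ in \eqref{e:it}, and put $E_t=\|u^{(t)}-\beta\|_\infty$. From $u^{(t)}-\beta=(I-AX)(\beta^{(t)}-\beta)+A\epsilon$ we get
\[
E_t\le\|\beta^{(t)}-\beta\|_1/(6\ell)+\|A\epsilon\|_\infty.
\]
If $H_\ell$ discards some $j\in S$, it retains some index outside $S$, because $\ell\ge s$. Then $|u_j^{(t)}|\le E_t$ and $|\beta_j|\le2E_t$. Hence $\|\beta^{(t+1)}-\beta\|_1\le\ell E_t+2sE_t\le3\ell E_t$, and so $E_{t+1}\le E_t/2+\|A\epsilon\|_\infty$.

It follows that $E_{T-1}\le2^{1-T}\|\beta\|_1+2\|A\epsilon\|_\infty<b/2$. Every $j\in S$ is then retained at the last step, with a nonzero value.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:ms}}]
We follow the contraction argument of Zhang (2013). Put $N_t=|U_t\triangle S|$, so that $N_0=s$, and suppose $N_t\le s$. Let $\Delta=\tilde\beta-\beta^\circ$. The vector $X^T(Y-X\beta^\circ)$ vanishes on $S$. Comparing the objective at $\tilde\beta$ and at $\beta^\circ$ gives
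\[
\frac{\|X\Delta\|^2}{2n}\le\frac\lambda2\|\Delta_{S^c}\|_1+\lambda\|\Delta_{S\setminus U_t}\|_1-\lambda\|\Delta_{(S\cup U_t)^c}\|_1,
\]
and therefore
\[
\|X\Delta\|^2/n+\lambda\|\Delta_{(S\cup U_t)^c}\|_1\le2\lambda\sqrt{N_t}\|\Delta\|.
\]
As $|S\cup U_t|\le2s$, we have $\|\Delta\|_1\le4\sqrt s\|\Delta\|$. Then \eqref{e:re} yields $\|\Delta\|\le2C_0\sqrt{L/n}\|X\Delta\|$. Combining the two bounds,
\[
\|\Delta\|\le8C_0^2L\lambda\sqrt{N_t}\le\theta\sqrt{N_t}/2.
\]
Every $j\in U_{t+1}\triangle S$ has $|\Delta_j|\ge\theta$, so $N_{t+1}\le N_t/4$.
\end{proof}

\subsection*{Sparse directions with very small correlations}
Two flat $s$-sparse unit vectors that share one coordinate have inner product $\pm1/s$. This is why a negative spike in the identity matrix becomes visible at $n\approx s^2$. We construct a covariance matrix under which a family of sparse directions has variance of order $\Lambda\ll1$ and correlations of at most about $\Lambda/s$, apart from a superpolynomially small fraction of pairs.

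The role of such correlations in sparse regression was emphasized by Kelner et al.\ (2023). The construction uses the classical polarization identity, which also underlies the permanent formula of Glynn (2010).

Let $k$ be large and $m\ge k^5$. Let $\mathcal B$ be the set of matrices $B\in\{\pm1\}^{m\times k}$ for which the off-diagonal entries of $B^TB/m$ are at most $1/(4k^2)$ in absolute value. By Hoeffding's inequality, $\mathcal B$ contains at least half of all sign matrices. Every $B\in\mathcal B$ has
\begin{equation}\label{e:B}
\|B^TB/m-I_k\|\le1/(4k).
\end{equation}
Put $\mathcal X=\{B\eta:B\in\mathcal B,\ \eta\in\{\pm1\}^k\}$, so that $|\mathcal X|\le(2k+1)^m$. Define a matrix $G$ and vectors $w_B$, indexed by $\mathcal X$, and a number $\Lambda$ by
\[
G_{zz'}=\Big\{\frac{z^Tz'}{m(k+1)}\Big\}^k,\qquad w_B=2^{-k/2}\sum_{\eta\in\{\pm1\}^k}\Big(\prod_i\eta_i\Big)e_{B\eta},\qquad\Lambda=\frac{2^kk!}{(k+1)^k}.
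\]
The matrix $G$ is positive semidefinite by the Schur product theorem. By \eqref{e:B}, its diagonal is at most one and the points $B\eta$ are distinct for fixed $B$. So $w_B$ is a unit vector with $2^k$ nonzero entries of equal size. The standard bounds on $k!$ give
\begin{equation}\label{e:Lam}
(2/e)^k\le\Lambda\le e\sqrt k\,(2/e)^k.
\end{equation}

\begin{lemma}\label{l:per}
Let $\Gamma$ be a real $k\times k$ matrix with $\|\Gamma\|\le1$ and nuclear norm $\|\Gamma\|_*$. For $0<t<1$,
\[
|\per\Gamma|\le(et)^{-k}(1-t)^{-\|\Gamma\|_*}.
\]
\end{lemma}

\begin{lemma}\label{l:G}
For every $\iota>0$ there is $c>0$ such that the following holds for all large $k$, all $m\ge k^5$ and all $B\in\mathcal B$. First, $\Lambda/2\le w_B^TGw_B\le3\Lambda/2$. Second, all but a fraction $e^{-ckm}$ of the matrices $B'\in\mathcal B$ satisfy
\[
|w_B^TGw_{B'}|\le e^{\iota k}\Lambda^22^{-k}\qquad\text{and}\qquad|w_B^Tw_{B'}|\le e^{\iota k}2^{-k}.
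\]
\end{lemma}

The last lemma is the averaging argument of Feldman et al.\ (2017), in the form that we need.

\begin{lemma}\label{l:sq}
Let $\pi$ be a prior on distributions $P_v$ with densities $f_v$ with respect to $P_0$, and put $\chi(v,v')=E_0(f_vf_{v'})-1$. Suppose that, for every $v$, we have $\chi(v,v)\le H$ and $\pi\{v':|\chi(v,v')|>1/(4N)\}\le\pi_0$. Then for each query $\phi$, the answer $E_0\phi$ is valid for $\mathrm{VSTAT}(N)$ under $P_v$ for all $v$ outside a set of prior probability at most $8NH\pi_0$.
\end{lemma}

\subsection*{Proofs of Lemmas \ref{l:per}--\ref{l:sq}}
\begin{proof}[\textbf{Proof of Lemma \ref{l:per}}]
Let $\Gamma=V_1DV_2^T$ be a singular value decomposition, with singular values $D_i\in[0,1]$. For a standard complex Gaussian vector $\zeta$, put $g=V_1D^{1/2}\zeta$ and $g'=V_2D^{1/2}\zeta$. Both have squared norm $Q=\sum_iD_i|\zeta_i|^2$. Wick's formula and the arithmetic--geometric mean inequality give $|\per\Gamma|\le E(Q/k)^k$.

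Now $(Q/k)^k\le(et)^{-k}e^{tQ}$. The $|\zeta_i|^2$ are independent standard exponential variables, so $Ee^{tQ}=\prod_i(1-tD_i)^{-1}$. Finally, $1-tD_i\ge(1-t)^{D_i}$ by concavity of the logarithm.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:G}}]
Put $\Gamma=B^TB'/m$. Expand $(\eta^T\Gamma\eta')^k$, multiply by $\prod_i\eta_i\eta_i'$ and average over the signs. A term survives only if each row index and each column index occurs an odd number of times, hence exactly once. The average is thus $k!\per\Gamma$, and
\begin{equation}\label{e:pol}
w_B^TGw_{B'}=\Lambda\per\Gamma.
\end{equation}
If $B'=B$, then $|\per\Gamma-1|\le\prod_i\sum_j|\Gamma_{ij}|-1\le e^{1/4}-1<1/2$. This proves the first claim.

Next we show that $\|\Gamma\|_*$ is rarely of order $k$. Let $z$ be uniform on $\{\pm1\}^m$ and let $g\sim N(0,I_k)$ be independent of it. Since $\|B\|^2\le2m$,
\[
Ee^{\|B^Tz\|^2/(8m)}=Ee^{g^TB^Tz/(2\sqrt m)}\le Ee^{\|Bg\|^2/(8m)}\le Ee^{\|g\|^2/4}=2^{k/2}.
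\]
For a uniform sign matrix $B'$ the columns are independent, so $E\exp(m\|\Gamma\|_F^2/8)\le2^{k^2/2}$. Fix $\alpha\in(0,1)$ and recall that $\|\Gamma\|_*\le\sqrt k\|\Gamma\|_F$. By Markov's inequality, the fraction of $B'\in\mathcal B$ with $\|\Gamma\|_*>\alpha k$ is at most
\[
2\cdot2^{k^2/2}e^{-\alpha^2km/8}\le e^{-\alpha^2km/9}.
\]

Suppose now that $\|\Gamma\|_*\le\alpha k$. By \eqref{e:B}, Lemma \ref{l:per} applies to $\Gamma/\{1+1/(4k)\}$. Taking $t=1-\alpha$ gives
\[
|\per\Gamma|\le2e^{-k}\{(1-\alpha)\alpha^\alpha\}^{-k}\le e^{-k}e^{\iota k},
\]
if $\alpha$ is small and $k$ is large. Since $e^{-k}\le\Lambda2^{-k}$ by \eqref{e:Lam}, the bound on $w_B^TGw_{B'}$ follows from \eqref{e:pol}.

Finally, let $\mathcal V$ be the subspace of all $\eta'\in\mathbb R^k$ for which $B'\eta'$ lies in the column space of $B$. On $\mathcal V$, \eqref{e:B} gives $\|\Gamma\eta'\|\ge\|\eta'\|/2$. Hence $\dim\mathcal V\le2\|\Gamma\|_*\le2\alpha k$. A vector in $\mathcal V$ is determined by a fixed set of $\dim\mathcal V$ of its coordinates, so $\mathcal V$ contains at most $4^{\alpha k}$ sign vectors. The supports of $w_B$ and $w_{B'}$ therefore share at most $4^{\alpha k}\le e^{\iota k}$ points.
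\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:sq}}]
Let $\mu_v$ and $\mu_0$ be the means of $\phi$. We may assume $0<\mu_0<1$, since otherwise $\mu_v=\mu_0$ for all $v$. Let $\mathcal E$ be the set of $v$ with $\mu_v-\mu_0>\{\mu_0(1-\mu_0)/(2N)\}^{1/2}$, and suppose $\pi(\mathcal E)>0$.

Average the identity $\mu_v-\mu_0=E_0\{(\phi-\mu_0)(f_v-1)\}$ over $\mathcal E$ and apply the Cauchy--Schwarz inequality. As $var_0(\phi)\le\mu_0(1-\mu_0)$ and $|\chi|\le H$, independent draws $v,v'$ from $\pi$ satisfy
\[
\frac1{2N}<E\{\chi(v,v')\mid v,v'\in\mathcal E\}\le\frac1{4N}+\frac{H\pi_0}{\pi(\mathcal E)}.
\]
Thus $\pi(\mathcal E)\le4NH\pi_0$, and the same holds for deviations of the opposite sign. For every other $v$, the number $\Delta=|\mu_v-\mu_0|$ satisfies $2N\Delta^2\le\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+\Delta$. This implies $\Delta\le\max\{1/N,\sqrt{\mu_v(1-\mu_v)/N}\}$.
\end{proof}

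\subsection*{Proof of the theorems}
\begin{proof}[\textbf{Proof of Theorem \ref{t:up}}]
Take $n$ large and $c$ small. Since $p\ge n$, both cases imply $2\kappa+\tau<1$. Hence $L/b^2=o(n)$ and, by \eqref{e:s}, $2s\le n/T^3$.

Call a linear form $a^T\epsilon$ \emph{small} if $|a^T\epsilon|\le\sqrt{c_5}\,t_n\|a\|$. If $a$ is independent of $\epsilon$, this fails with probability at most $e^{1-q(t_n)}$, by B2 and $\sigma^2\le c_5$. In both cases of the theorem,
\begin{equation}\label{e:small}
\text{a small form with }\|a\|\le C_0\sqrt{L/n}\text{ has }|a^T\epsilon|\le b/10.
\end{equation}
We use $p$ forms in the first half of the sample and at most $p$ in the second, and we assume that all are small. This excludes probability at most $2pe^{1-q(t_n)}=O(e^{-q(t_n)/2})$. We also assume the conclusions of Lemma \ref{l:des} for the first half, with $S$ as the fixed set.

In case (i), choose the level $\ell\in[s,2s)$ in Step 1. The bound $\log p\le cn^{1-2\nu-\tau}$ gives $6C_0\ell\sqrt{L\log p/n}\le1$. By Lemma \ref{l:it} and \eqref{e:small}, $\|A\epsilon\|_\infty\le b/10$. By \eqref{e:s}, $2^{1-T}\|\beta\|_1\le2c_5L/(bn^2)\le b/4$. Lemma \ref{l:it} now shows that $S\subset U$.

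In case (ii), the bound $\log p\le cn^{1-2\kappa-2\tau}$ and \eqref{e:s} give $8C_0\sqrt{Ls\log p/n}\le1$. Since $\kappa+\tau<1/2$, the grid of Step 2 contains a pair with
\[
b/8<\theta\le b/4,\qquad\theta/(32C_0^2L)<\lambda\le\theta/(16C_0^2L).
\]
For $j\in S$, the error $\beta_j^\circ-\beta_j$ is a form with $\|a\|\le C_0\sqrt{L/n}$, by \eqref{e:U}. So $|\beta_j^\circ|\ge2\theta$. For $j\notin S$, we have $X_j^T(Y-X\beta^\circ)=X_j^T(I-\Pi_S)\epsilon$, where $\Pi_S$ projects on the columns in $S$. This form has $\|a\|\le C_0\sqrt n$, so its absolute value is at most $c\sqrt{c_5}C_0n^{1-\kappa-\tau}\le n\lambda/2$. Lemma \ref{l:ms} gives $U_T=S$, and again $S\subset U$.

Now condition on the first half. The set $U$ is then fixed, contains $S$ and has size $o(n)$. By \eqref{e:U} for the second half, each $\hat\beta_j-\beta_j$ with $j\in U$ is a form with $\|a\|\le C_0\sqrt{L/n}$, except with probability $O(e^{-c_0n})$. By \eqref{e:small}, $\|\hat\beta-\beta\|_\infty\le b/10$, which gives the separation at $\gamma_n$.
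\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:up}}]
Use the case of Theorem \ref{t:up} that attains the maximum in $\xi$. In that case $t_n^2$ is at least of order $n^\xi$. For sub-Gaussian errors $q(t)$ is a multiple of $t^2$, and the first claim follows.

For the second, every coefficient vector above satisfies $a(OX)=Oa(X)$ for orthogonal $O$, where $X$ is the relevant half of the design. If $x$ is Gaussian, the direction of a nonzero $a$ is therefore uniform and independent of $\epsilon$. Hence $P\{|a^T\epsilon|>t\|a\|\|\epsilon\|/\sqrt{n/2}\}\le2e^{-t^2/2}$. Take $t=2\sqrt{\log p}$ and use $\|\epsilon\|^2=O_P(n)$. The maximum of $|a^T\epsilon|/\|a\|$ over all the forms is $O_P(\sqrt{\log p})=o_P(t_n)$, so they are all small with probability tending to one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:low}}]
We may assume $\nu\le2\kappa+\tau$. Indeed, for all $\nu\ge2\kappa+\tau$ the minimum in the theorem equals $2\kappa+2\tau$, and lowering $\nu$ only shrinks the class of models. Take $n$ large.

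\emph{Step 1: parameters.} Put $\vartheta=\min\{\tau/(2-2\log2),\ \nu/\log2\}$ and
\[
k=\lfloor\vartheta\log n\rfloor-2,\quad m=\Big\lfloor\frac{\log p}{2\log(2k+1)}\Big\rfloor,\quad R=\lfloor n^\nu2^{-k-2}\rfloor,\quad J=\lfloor p^{1/3}\rfloor,\quad\delta=2n^{-\tau}.
\]
Then $m\ge k^5$, $1\le R\le p^{1/7}$ and $|\mathcal X|RJ\le p$. The sparsity will be $s=2^kR$, which lies in $[n^\nu/8,n^\nu/4]$. By \eqref{e:Lam},
\begin{equation}\label{e:par}
\delta\le2\Lambda^2,\qquad(\Lambda/s)^2=n^{-\min\{2\nu+\tau,\ 2\nu/\log2\}+o(1)}.
\end{equation}

\emph{Step 2: the models.} Index $|\mathcal X|RJ$ of the predictors by $\mathcal X\times\{1,\dots,R\}\times\{1,\dots,J\}$. The others are independent $N(0,1)$ variables in every model and are ignored below. Let
\[
\Sigma_0=\tfrac12G\otimes I_{RJ}+\delta I.
\]
Under the reference distribution $P_0$, $x\sim N(0,\Sigma_0)$ and $y\sim N(0,1)$ are independent. The prior $\pi$ draws $B$ uniformly from $\mathcal B$ and $j_1,\dots,j_R$ uniformly from $\{1,\dots,J\}$, all independently, and sets
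\[
v=w_B\otimes R^{-1/2}\sum_{r=1}^Re_{(r,j_r)}.
\]
This unit vector has $s$ nonzero entries, each equal to $\pm s^{-1/2}$. By Lemma \ref{l:G}, $\psi=v^T\Sigma_0v$ lies in $[\Lambda/4,1]$. Put $u=\Sigma_0^{1/2}v/\sqrt\psi$ and $\rho=\delta/\psi\in[\delta,1)$. Under $P_v$, let
\[
x=\Sigma_0^{1/2}\zeta,\qquad\zeta\sim N\big(0,I-(1-\rho)uu^T\big),\qquad\beta=n^{-\kappa}\sqrt s\,v.
\]
The covariance matrix $\Sigma$ of $x$ satisfies $\Sigma\preceq\Sigma_0$, so $\Sigma_{jj}\le1$. Also
\[
\Sigma^{-1}=\Sigma_0^{-1}+(1-\rho)\delta^{-1}vv^T\preceq2\delta^{-1}I=n^\tau I.
\]
The signal has variance $\beta^T\Sigma\beta=n^{-2\kappa}s\delta\le1/2$. We add independent Gaussian noise so that $var(y)=1$. Each $P_v$ then has the properties listed in the theorem.

We have $cov(\zeta,y)=hu$ with $h=n^{-\kappa}\rho\sqrt{s\psi}$. Since $h^2=n^{-2\kappa}s\delta\rho$,
\begin{equation}\label{e:h}
h^2\le\rho/2\qquad\text{and}\qquad h^2\le16n^{-2\kappa-2\tau}s/\Lambda.
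\end{equation}

\emph{Step 3: correlations between models.} The vector $(\Sigma_0^{-1/2}x,y)$ is standard Gaussian under $P_0$. Under $P_v$ its covariance matrix is $I+M$, where
\[
M=\begin{pmatrix}-(1-\rho)uu^T&hu\\hu^T&0\end{pmatrix}.
\]
The nontrivial block $\left(\begin{smallmatrix}\rho&h\\h&1\end{smallmatrix}\right)$ of $I+M$ is positive definite with trace below two, so $\|M\|<1$. Let primes refer to a second model, and put $\omega=u^Tu'$. The nonzero eigenvalues of $MM'$ are those of
\[
\begin{pmatrix}-(1-\rho)\omega&h\\h\omega&0\end{pmatrix}\begin{pmatrix}-(1-\rho')\omega&h'\\h'\omega&0\end{pmatrix}.
\]
This product has trace $(1-\rho)(1-\rho')\omega^2+2hh'\omega$ and determinant $(hh'\omega)^2$. By \eqref{e:det},
\begin{equation}\label{e:chi}
1+\chi(v,v')=\big\{(1-hh'\omega)^2-(1-\rho)(1-\rho')\omega^2\big\}^{-1/2}.
\end{equation}
For $v'=v$, the expression in braces is $(\rho-h^2)(2-\rho-h^2)\ge\delta/4$. So $\chi(v,v)\le H:=2n^{\tau/2}$.

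Fix $v$ and a small $\iota>0$, and draw $v'$ from $\pi$. The probability that $j_r=j_r'$ for at least $k$ values of $r$ is at most $(R/J)^k\le p^{-k/7}$. Exclude this event and the exceptional set of Lemma \ref{l:G}. The excluded probability is at most
\[
\pi_0:=e^{-ckm}+p^{-k/7}\le p^{-c'\log n/\log\log n}
\]
for some $c'>0$. For the remaining $v'$, Lemma \ref{l:G} and \eqref{e:par} give
\[
|\omega|=\frac{|v^T\Sigma_0v'|}{\sqrt{\psi\psi'}}\le\frac4\Lambda\cdot\frac kR\cdot e^{\iota k}2^{-k}\Big(\frac{\Lambda^2}2+\delta\Big)\le12ke^{\iota k}\frac\Lambda s.
\]
For small $\iota$ this tends to zero. Then \eqref{e:chi} and \eqref{e:h} give
\[
|\chi(v,v')|\le C(\omega^2+hh'|\omega|)\le C'k^2e^{2\iota k}\big\{(\Lambda/s)^2+n^{-2\kappa-2\tau}\big\}.
\]
We have $e^{2\iota k}\le n^{2\iota\vartheta}$. By \eqref{e:par} and the condition on $a$, we can fix $\iota$ so small that the right side is at most $n^{-a}/4$.

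\emph{Step 4: conclusion.} Let the oracle for $P_v$ return $E_0\phi$ whenever that answer is valid, and the true mean otherwise. Fix the random seed of the screener and run it with the answers $E_0\phi$. This produces at most $Q$ queries and a submodel $\mathcal M^0$, none of which depends on $v$. Here $Q$ is the query budget.

By Lemma \ref{l:sq} with $N=n^a$, the run under $P_v$ is identical to this one, except for a set of $v$ with prior probability at most $8Qn^aH\pi_0$. This tends to zero when $Q\le p^{(c'/2)\log n/\log\log n}$. Each predictor belongs to the support of $v$ with prior probability at most $1/J$. So $\mathcal M^0$ meets that support with probability at most $n/J\to0$.

Averaging over the seed shows that the prior mean of $P(\mathcal M_S\cap\mathcal M\ne\emptyset)$ tends to zero, uniformly over screeners. Some $v$ therefore has the required property.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:bd}}]
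For $\xi>0$, apply Corollary \ref{c:up}, whose constants depend only on those in the assumptions. If $\xi<0$, then $2\kappa+2\tau>1$ and $2\max(\kappa,\nu)+\tau>1$. When $2\kappa+\tau\ge1$, Proposition \ref{p:info} rules out every screener. Otherwise $\tau>0$ and $2\nu>1-\tau\ge\log2$, so Theorem \ref{t:low} applies with $a=1$.
\end{proof}

\end{document}
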